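\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bc{\mathbf{c}}
\newcommand\be{\mathbf{e}}
\newcommand\bd{\boldsymbol{\delta}}
\newcommand\hbz{\widehat{\bz}}
\newcommand\ox{\overline{\bx}}
\newcommand\teta{\tilde{\eta}}
\newcommand\bE{\mathbb{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\dom{\operatorname{dom}}
\newcommand\tn[1]{|\!|\!|#1|\!|\!|}

\title{A short convergence proof for non-convex composite\\ federated learning with heterogeneous data}
\author{Claude}
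\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Hu and Johansson showed that their federated algorithm for non-convex composite problems converges up to a residual error, sublinearly in general and linearly under the proximal Polyak--{\L}ojasiewicz inequality. Their residual has two terms, one due to sampling and one due to a bound on the subgradients of the regularizer. We give a short, self-contained proof of both theorems, for the same algorithm and the same step sizes. Its main ingredient is the classical fact that a proximal gradient step moves no farther when its step size is reduced. The proof improves the constants and removes the second residual term, together with the assumption behind it. In particular, with full gradients there is no residual error for any proper closed convex regularizer.
\end{abstract}

\noindent\emph{Key words:} composite federated learning; client drift; gradient mapping; proximal PL inequality.

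\section{Introduction}

In federated learning (FL), $n$ clients train a common model through a server while keeping their data to themselves. To save communication, each client takes several gradient steps between two exchanges. When the clients hold different data, these steps pull their models apart, an effect known as \emph{client drift}~\cite{scaffold}. Bounding the drift is the main task in most convergence proofs.

We study this task for the composite problem
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{\bx\in\mathbb{R}^d}\; F(\bx):=f(\bx)+g(\bx),\qquad f:=\frac1n\sum_{i=1}^n f_i .
\end{equation}
The smooth, possibly non-convex loss $f_i$ is the mean of the sample losses over the finite data set of client $i$. The convex regularizer $g$ may be non-smooth. The data sets can be arbitrarily different.

Zhang, Hu and Johansson~\cite{zhj} analyzed an algorithm for~\eqref{eq:problem} that corrects the drift while sending one vector per client and round. Their main results, Theorems 3.5 and 3.6, assume that the subgradients of $g$ are bounded by a constant $B_g$, and contain a residual proportional to $B_g^2$. They did not observe this residual in experiments and left its removal open~\cite[Remark~3.7]{zhj}. We show that it enters through an avoidable step of the analysis. Omitting that step gives both a shorter proof and a stronger result.

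\subsection{Related work}

{\bf Smooth FL problems.}
Local updates were popularized by FedAvg~\cite{fedavg}. Scaffold~\cite{scaffold} counters the resulting drift with control variates, and its analysis tracks the objective together with the error of those variates. The analysis in~\cite{zhj} follows this pattern, and so does ours.

{\bf Composite FL problems.}
Federated dual averaging~\cite{fedda} averages the local models before the proximal map is applied. The algorithm studied here combines this principle with a drift correction. It was introduced in~\cite{zhj-conf} for strongly convex losses and analyzed for non-convex losses in~\cite{zhj}, which is the closest work to ours. We know of no other proof of the theorems in~\cite{zhj}, and the recent comparisons in~\cite{fednmap,recfeddyn} still list them with the subgradient bound. The related methods FedCanon~\cite{fedcanon} and FedCEF~\cite{fedcef} are also analyzed under such a bound.

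Other algorithms avoid it. FedNMap~\cite{fednmap} uses normal-map updates and a Lyapunov argument over blocks of rounds. It also handles weakly convex regularizers and achieves linear speedup, which we do not address. REC-FedDyn~\cite{recfeddyn} solves deterministic local subproblems to a relative accuracy.

{\bf Centralized proximal gradient methods.}
The facts about proximal steps that we use are known, and we reprove them in Lemma~\ref{lem:prox}. The monotonicity of the step length appears in~\cite{nesterov} and~\cite[Theorem~10.9]{beck}. The quantity $D_g$ below, its monotonicity and the proximal Polyak--{\L}ojasiewicz (PL) inequality come from~\cite{karimi}. Descent inequalities with inexact gradients are standard~\cite{ghadimi,reddi}.

\subsection{Contributions}

We derive both theorems of~\cite{zhj} from a single inequality for one communication round, Lemma~\ref{lem:round}. Its proof uses no subgradients and no recursion over the local steps, and all of its arithmetic is displayed. The resulting bounds contain no $B_g$-term and cover convex constraints.

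From~\cite{zhj} we keep the auxiliary function, the comparison of a local model with an exact proximal gradient step, and the centering argument for the correction error. What is new is the use of step-length monotonicity in the drift bound for this algorithm, and the short argument that results.

\medskip\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. For $s>0$, the proximal map $P_s(\bu):=\operatorname{argmin}_{\by}\{s g(\by)+\frac12\|\by-\bu\|^2\}$ is nonexpansive. For a family of random vectors $\bu_i$ indexed by the clients, we use the root-mean-square norm
\[
\tn{\bu_i}:=\Big(\frac1n\sum_{i=1}^n\bE\|\bu_i\|^2\Big)^{1/2}.
\]
A vector without a client index is treated as a constant family. If $\overline{\bu}=\frac1n\sum_i\bu_i$, then $\tn{\bu_i}^2=\tn{\overline{\bu}}^2+\tn{\bu_i-\overline{\bu}}^2$. Hence neither averaging nor centering increases this norm.

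\section{The algorithm}

We first recall the algorithm of~\cite{zhj-conf,zhj}, and then use a compact form of it to explain the proof.

\subsection{Per-client implementation}

Algorithm~\ref{alg} runs $R$ rounds of $\tau$ local steps, with local step size $\eta$ and server step size $\eta_g$. Client $i$ accumulates corrected gradients in a pre-proximal model $\hbz_{i,t}^r$ and evaluates them at the post-proximal model $\bz_{i,t}^r$. We abbreviate the global model $P_{\teta}(\ox^r)$ by $\bx^r$.

\begin{algorithm}[ht]
\caption{The algorithm of Zhang, Hu and Johansson}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $R,\tau,\eta,\eta_g,\ox^1$. Put $\teta=\eta\eta_g\tau$, $\bx^1=P_{\teta}(\ox^1)$ and $\bc_i^1=\mathbf 0$ for $i\in[n]$.
\For{$r=1,\dots,R$}
\State Each client $i$ starts from $\hbz_{i,0}^r=\bz_{i,0}^r=\bx^r$
\For{$t=0,\dots,\tau-1$}
\State $\bv_{i,t}^r=$ stochastic gradient of $f_i$ at $\bz_{i,t}^r$ on a mini-batch of size $b$
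\State $\hbz_{i,t+1}^r=\hbz_{i,t}^r-\eta(\bv_{i,t}^r+\bc_i^r)$ and $\bz_{i,t+1}^r=P_{(t+1)\eta}(\hbz_{i,t+1}^r)$
\EndFor
\State Server: $\ox^{r+1}=\bx^r+\eta_g\big(\frac1n\sum_i\hbz_{i,\tau}^r-\bx^r\big)$ and $\bx^{r+1}=P_{\teta}(\ox^{r+1})$
\State Client $i$: $\bc_i^{r+1}=(\bx^r-\ox^{r+1})/\teta-\frac1\tau\sum_{t=0}^{\tau-1}\bv_{i,t}^r$
\EndFor
\State {\bf Output:} $\bx^{R+1}$
\end{algorithmic}
\end{algorithm}

\subsection{The intuition behind the proof}

Let $\bv_i^r:=\frac1\tau\sum_{t=0}^{\tau-1}\bv_{i,t}^r$ and $\bv^r:=\frac1n\sum_i\bv_i^r$. Appendix~\ref{app:compact} verifies that a round amounts to
\begin{equation}\label{eq:compact}
\bx^{r+1}=P_{\teta}(\bx^r-\teta\bv^r),\qquad \bc_i^{r+1}=\bv^r-\bv_i^r .
\end{equation}
Thus the server takes an inexact proximal gradient step from $\bx^r$ with step size $\teta$. The exact step has length $\teta\|\cG(\bx^r)\|$, where
\[
\cG(\bx):=\frac1{\teta}\Big(\bx-P_{\teta}\big(\bx-\teta\nabla f(\bx)\big)\Big)
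\]
is the gradient mapping, which vanishes exactly at the stationary points of~\eqref{eq:problem}. Three observations shorten the analysis.

{\bf 1) A smaller step size moves no farther.}
The local model $\bz_{i,t}^r$ is also a single inexact proximal gradient step from $\bx^r$, with step size $t\eta<\teta$. In~\cite{zhj}, the \emph{directions} of the two exact steps are compared. They differ by a difference of subgradients, which is where $B_g$ enters. We compare only their \emph{lengths}: the exact local step has length at most $\teta\|\cG(\bx^r)\|$, whatever the convex function $g$.

{\bf 2) A maximum replaces the inner recursion.}
In the norm $\tn{\cdot}$, the largest drift within a round is at most a tenth of itself plus known terms. One rearrangement then bounds it.

{\bf 3) One measure of descent serves both theorems.}
The optimal decrease of the proximal model dominates $\|\cG\|^2$. Under the proximal PL inequality, it also dominates the optimality gap. A single descent inequality therefore suffices.

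\section{Analysis}\label{sec:analysis}

Our assumptions and theorems are numbered like their counterparts in~\cite{zhj}.

\begin{assumption}\label{as:g}
The function $g:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is proper, closed and convex.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ is $L$-smooth: $\|\nabla f_i(\bx)-\nabla f_i(\by)\|\le L\|\bx-\by\|$ for all $\bx,\by$.
\end{assumption}

For $\bx\in\dom g$ and $\alpha>0$, let
\[
D_g(\bx,\alpha):=-2\alpha\min_{\by}\Big\{\langle\nabla f(\bx),\by-\bx\rangle+\frac\alpha2\|\by-\bx\|^2+g(\by)-g(\bx)\Big\}.
\]

\begin{assumption}\label{as:F}
The value $F^\star:=\inf F$ is finite, and we are in one of two cases:
\begin{enumerate}
\item[(1)] the general non-convex case, with no further condition;
\item[(2)] the proximal PL case: for some $\mu\in(0,L]$, we have $2\mu(F(\bx)-F^\star)\le D_g(\bx,\mu)$ on $\dom g$.
\end{enumerate}
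\end{assumption}

The bound $\mu\le L$ is automatic unless $F$ is constant on $\dom g$, a degenerate case in which every $\mu$ qualifies. Indeed, let $\by$ attain the minimum in $D_g(\bx,\mu)$. Smoothness and the PL inequality give $F(\by)+\frac{\mu-L}2\|\by-\bx\|^2\le F^\star$. If $\mu>L$, this forces $\by=\bx$ and $F(\bx)=F^\star$.

\begin{assumption}\label{as:noise}
Let $\mathcal F_t^r$ be generated by all mini-batches drawn before step $t$ of round $r$. Given $\mathcal F_t^r$, the clients sample independently, and
\[
\bE[\bv_{i,t}^r\mid\mathcal F_t^r]=\nabla f_i(\bz_{i,t}^r),\qquad
\bE\big[\|\bv_{i,t}^r-\nabla f_i(\bz_{i,t}^r)\|^2\mid\mathcal F_t^r\big]\le\sigma^2/b .
\]
\end{assumption}

Assumption~\ref{as:g} is weaker than in~\cite{zhj}, where $g$ is finite with subgradients of norm at most $B_g$. We have also spelled out two conventions on which the proofs in~\cite{zhj} rely. One is that $L$-smoothness means a Lipschitz gradient, although only the resulting quadratic upper bound is displayed there. The other is that the clients sample independently. Section~\ref{sec:examples} shows that the main theorem of~\cite{zhj} needs both.

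We take $\ox^1$ to be deterministic; for a random start, condition on it. Each iterate then takes finitely many values and $\bx^r\in\dom g$, so all expectations below are finite.

Define the correction error and the auxiliary function
\begin{equation}\label{eq:omega}
\bd_i^r:=\nabla f_i(\bx^r)+\bc_i^r-\nabla f(\bx^r),\qquad
\Omega^r:=F(\bx^r)-F^\star+\frac{\teta}{n\eta_g^2}\sum_{i=1}^n\|\bd_i^r\|^2 .
\end{equation}
This is the function $\Omega^r$ of~\cite{zhj}. Its last term is written there as $\|\boldsymbol\Lambda^r-\overline{\boldsymbol\Lambda}^r\|^2/(n\teta)$, and the $i$-th block of $\boldsymbol\Lambda^r-\overline{\boldsymbol\Lambda}^r$ equals $\eta\tau\bd_i^r$.

\begin{theorem}[General non-convex case]\label{thm:ncvx}
Let Assumptions \ref{as:g}, \ref{as:smooth}, \ref{as:F}-(1) and \ref{as:noise} hold, and let
\begin{equation}\label{eq:steps}
\teta=\eta\eta_g\tau\le\frac1{10L},\qquad \eta_g\ge\max\Big\{1.5,\sqrt{n/8}\Big\}.
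\end{equation}
Then, for every $R\ge1$, Algorithm~\ref{alg} satisfies
\[
\frac1R\sum_{r=1}^R\bE\|\cG(\bx^r)\|^2\le\frac{\Omega^1}{0.4\,\teta R}+\frac{12\sigma^2}{n\tau b}.
\]
\end{theorem}

This implies \cite[Theorem~3.5]{zhj}, whose bound under the same condition~\eqref{eq:steps} is
\begin{equation}\label{eq:old}
\frac{\Omega^1}{0.3\,\teta R}+\frac{20\sigma^2}{n\tau b}+\frac{187L^2\teta^2B_g^2}{\eta_g^2}.
\end{equation}

\begin{theorem}[Proximal PL case]\label{thm:pl}
Let Assumptions \ref{as:g}, \ref{as:smooth}, \ref{as:F}-(2) and \ref{as:noise} and condition~\eqref{eq:steps} hold. Then, for every $R\ge1$, Algorithm~\ref{alg} satisfies
\[
\bE[\Omega^{R+1}]\le(1-0.8\mu\teta)^R\,\Omega^1+\frac{9\sigma^2}{\mu n\tau b}.
\]
\end{theorem}

This implies \cite[Theorem~3.6]{zhj}, whose bound is
\[
\Big(1-\frac{\mu\teta}3\Big)^R\Omega^1+\frac{18\sigma^2}{\mu n\tau b}+\frac{168L^2\teta^2B_g^2}{\mu\eta_g^2}.
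\]

\begin{remark}
With full gradients, $\sigma=0$ and neither of our bounds has a residual. For constant step sizes satisfying~\eqref{eq:steps}, we obtain $\sum_r\|\cG(\bx^r)\|^2<\infty$ in general, and $F(\bx^r)\to F^\star$ linearly in the proximal PL case. This settles the question about the $B_g$-term in~\cite[Remark~3.7]{zhj}.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples are not used in the proofs. They explain the two conventions above and one choice made in the appendix. In all of them $d=1$, $\ox^1=0$ and $g=0$, so $B_g$ can be taken arbitrarily small.

\subsection{Smoothness}

A quadratic upper bound alone does not imply~\eqref{eq:old}. Take $n=\tau=2$, full gradients, $f_1(x)=f(x)+2x$ and $f_2(x)=f(x)-2x$. Let $f'$ be continuous and piecewise linear, with values $3,1,-5$ at the breakpoints $-3\eta,0,\eta$ and slope $L$ outside $[-3\eta,\eta]$. Then $f$ is bounded below. All slopes are at most $L$, so each $f_i$ satisfies the quadratic upper bound.

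In round 1, the first local step takes the two clients to $(-3\eta,\eta)$, and $(\bv_1^1,\bv_2^1)=(4,-4)$. Hence $\bx^2=0$ and the corrections become $(-4,4)$. In round 2, the first local step takes them to $(\eta,-3\eta)$, and $(\bv_1^2,\bv_2^2)=(0,0)$. The algorithm is now back in its initial state, so $\cG(\bx^r)=f'(0)=1$ for all $r$.

\subsection{Sampling}\label{sec:sampling}

Take $\tau=b=1$ and give every client the two sample losses $\frac L2x^2\pm\sigma x$, so that $\Omega^1=0$. If all clients draw the same random sign, then $\bx^{r+1}=(1-L\teta)\bx^r\mp\teta\sigma$ and $\bE\|\cG(\bx^r)\|^2\to L\teta\sigma^2/(2-L\teta)$. For fixed $\teta$ and large $n$ this exceeds~\eqref{eq:old}, so independence cannot simply be dropped.

Now let the signs be independent, with $n=32$ and $\eta_g=2$. The last term of~\eqref{eq:omega} at $r=2$ has mean $\frac{\teta}4\cdot\frac{31}{32}\sigma^2=7.75\,\teta\sigma^2/n$. The one-round inequality for $\Omega^r$ in the arXiv version of~\cite{zhj} allows only $6\teta\sigma^2/n$ as $B_g\to0$, so its constant is too small at this end of the range~\eqref{eq:steps}. The theorems of~\cite{zhj} are nevertheless true, since they follow from ours. We avoid the difficulty by giving the correction error the weight $1/8$ when we iterate.

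\section{Conclusions}

In Algorithm~\ref{alg}, each local model is an inexact proximal gradient step from the global model, with a smaller step size than the server's. Its drift is therefore controlled by the gradient mapping, the correction error and the noise alone. This gives a short proof of both convergence theorems of~\cite{zhj}, with better constants and without bounded subgradients.

\appendix
\section{Appendix}

\subsection{Derivation of \eqref{eq:compact}}\label{app:compact}

Summing the local updates gives $\hbz_{i,\tau}^r=\bx^r-\eta\tau(\bv_i^r+\bc_i^r)$. Suppose that $\sum_i\bc_i^r=\mathbf 0$, as is the case for $r=1$. Then $\ox^{r+1}=\bx^r-\teta\bv^r$, which yields both identities in~\eqref{eq:compact}. The second identity gives $\sum_i\bc_i^{r+1}=\mathbf 0$, so the claim follows by induction.

\subsection{Two lemmas}

The first lemma collects the known facts about one proximal gradient step.

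\begin{lemma}\label{lem:prox}
Let Assumptions \ref{as:g} and \ref{as:smooth} hold, and let $L\teta\le1$. Fix $\bx\in\dom g$, and put $\by_s:=P_s(\bx-s\nabla f(\bx))$ and $D:=D_g(\bx,1/\teta)$.
\begin{enumerate}
\item[(a)] If $0<s<\teta$, then $\|\by_s-\bx\|\le\|\by_{\teta}-\bx\|=\teta\|\cG(\bx)\|$.
\item[(b)] We have $D\ge\|\cG(\bx)\|^2$. Under Assumption \ref{as:F}-(2), also $D\ge2\mu(F(\bx)-F^\star)$.
\item[(c)] For any $\be\in\mathbb{R}^d$, the point $\bx^+:=P_{\teta}(\bx-\teta(\nabla f(\bx)+\be))$ satisfies
\[
F(\bx^+)\le F(\bx)-\frac{\teta}2D+\frac{\teta}2\|\be\|^2-\frac{1-L\teta}{2\teta}\|\bx^+-\bx\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The point $\by_s$ minimizes the $(1/s)$-strongly convex model
\[
m_s(\by):=\langle\nabla f(\bx),\by-\bx\rangle+g(\by)-g(\bx)+\frac1{2s}\|\by-\bx\|^2,
\]
and $m_{\teta}(\by_{\teta})=-\teta D/2$.

(a) Adding $m_s(\by_s)\le m_s(\by_{\teta})$ and $m_{\teta}(\by_{\teta})\le m_{\teta}(\by_s)$ gives
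\[
\Big(\frac1{2s}-\frac1{2\teta}\Big)\big(\|\by_s-\bx\|^2-\|\by_{\teta}-\bx\|^2\big)\le0 .
\]

(b) Strong convexity gives $0=m_{\teta}(\bx)\ge-\frac{\teta}2D+\frac{\teta}2\|\cG(\bx)\|^2$. In the PL case $\mu\teta\le1$, so the convexity of $g$ and then the PL inequality give
\[
-\frac{\teta}2D\le m_{\teta}\big(\bx+\mu\teta(\by_{1/\mu}-\bx)\big)\le\mu\teta\,m_{1/\mu}(\by_{1/\mu})\le-\mu\teta\,(F(\bx)-F^\star).
\]

(c) The point $\bx^+$ minimizes $m_{\teta}+\langle\be,\cdot\rangle$. By strong convexity and Young's inequality,
\[
m_{\teta}(\bx^+)\le m_{\teta}(\by_{\teta})+\langle\be,\by_{\teta}-\bx^+\rangle-\frac1{2\teta}\|\by_{\teta}-\bx^+\|^2\le-\frac{\teta}2D+\frac{\teta}2\|\be\|^2 .
\]
Finally, smoothness gives $F(\bx^+)\le F(\bx)+m_{\teta}(\bx^+)-\frac{1-L\teta}{2\teta}\|\bx^+-\bx\|^2$.
\end{proof}

The second lemma describes one communication round in terms of the scalars
\[
a_r:=\bE[F(\bx^r)]-F^\star,\qquad
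\lambda_r:=\frac{\tn{\bd_i^r}}{\eta_g},\qquad
D_r:=\bE[D_g(\bx^r,1/\teta)],\qquad
\nu:=\frac{\sigma}{\sqrt{n\tau b}} .
\]
Note that $\bE[\Omega^r]=a_r+\teta\lambda_r^2$.

\begin{lemma}\label{lem:round}
Under the hypotheses of Theorem~\ref{thm:ncvx}, for all $r\ge1$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:round}
a_{r+1}+\theta\teta\lambda_{r+1}^2\le a_r+0.1\,\teta\lambda_r^2-0.4\,\teta D_r+(1.8+24\theta)\,\teta\nu^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $r$. We measure the drift, the server step and the accumulated gradient error by
\[
\beta:=L\max_{0\le t<\tau}\tn{\bz_{i,t}^r-\bx^r},\qquad
p:=\frac{\tn{\bx^{r+1}-\bx^r}}{\teta},\qquad
\be_{i,t}:=\frac1\tau\sum_{\ell=0}^{t-1}\big(\bv_{i,\ell}^r-\nabla f_i(\bx^r)\big),
\]
where $t\in[\tau]$ in the last definition. Split each summand of $\be_{i,t}$ into the noise $\bv_{i,\ell}^r-\nabla f_i(\bz_{i,\ell}^r)$ and the bias $\nabla f_i(\bz_{i,\ell}^r)-\nabla f_i(\bx^r)$. By Assumption~\ref{as:noise}, the $n\tau$ noise terms are pairwise orthogonal in expectation and have second moments at most $\sigma^2/b$. By Assumption~\ref{as:smooth}, for each $\ell$ the bias has $\tn{\cdot}$-norm at most $\beta$. Since $\bv^r-\nabla f(\bx^r)=\frac1n\sum_i\be_{i,\tau}$, the triangle inequality and~\eqref{eq:steps} give
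\begin{equation}\label{eq:error}
\tn{\bv^r-\nabla f(\bx^r)}\le\beta+\nu,\qquad
\frac{\tn{\be_{i,t}}}{\eta_g}\le\frac{\beta+\sqrt n\,\nu}{\eta_g}\le\frac23\beta+\sqrt8\,\nu .
\end{equation}

\emph{Drift.} We have $\bz_{i,0}^r=\bx^r$. For $1\le t<\tau$, summing the local updates gives
\[
\bz_{i,t}^r=P_{t\eta}\big(\bx^r-t\eta\nabla f(\bx^r)-t\eta\,\bd_i^r-\tau\eta\,\be_{i,t}\big).
\]
Since $t\eta<\tau\eta=\teta/\eta_g<\teta$, nonexpansiveness and Lemma~\ref{lem:prox}(a) yield
\[
\|\bz_{i,t}^r-\bx^r\|\le\teta\|\cG(\bx^r)\|+\frac{\teta}{\eta_g}\big(\|\bd_i^r\|+\|\be_{i,t}\|\big).
\]
Take the norm $\tn{\cdot}$ and maximize over $t$. By $L\teta\le0.1$, Lemma~\ref{lem:prox}(b) and~\eqref{eq:error}, we get $10\beta\le\sqrt{D_r}+\lambda_r+\beta+\sqrt8\,\nu$. Subtracting $\beta$ and using $(u+v+w)^2\le3(u^2+v^2+w^2)$, we obtain
\begin{equation}\label{eq:drift}
\beta^2\le\frac1{27}\big(D_r+\lambda_r^2+8\nu^2\big).
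\end{equation}

\emph{Correction error.} By~\eqref{eq:compact}, the family $\bd_i^{r+1}$ is obtained by centering
\[
\nabla f_i(\bx^{r+1})-\bv_i^r=\nabla f_i(\bx^{r+1})-\nabla f_i(\bx^r)-\be_{i,\tau}.
\]
As $L\teta/\eta_g\le1/15$, smoothness and~\eqref{eq:error} give
\begin{equation}\label{eq:correction}
\lambda_{r+1}^2\le\Big(\frac p{15}+\frac23\beta+\sqrt8\,\nu\Big)^2\le\frac{p^2}{75}+\frac43\beta^2+24\nu^2 .
\end{equation}

\emph{Descent.} Apply Lemma~\ref{lem:prox}(c) to the server step in~\eqref{eq:compact} and take expectations. By~\eqref{eq:error} and $\frac12(\beta+\nu)^2\le\beta^2+\nu^2$,
\[
a_{r+1}\le a_r+\teta\big(-0.5D_r+\beta^2+\nu^2-0.45p^2\big).
\]
Add $\theta\teta$ times~\eqref{eq:correction}. Since $\theta\le1$, the coefficient of $p^2$ stays negative, and
\[
a_{r+1}+\theta\teta\lambda_{r+1}^2\le a_r+\teta\Big(-0.5D_r+\frac73\beta^2+(1+24\theta)\nu^2\Big).
\]
Inserting~\eqref{eq:drift} and using $7/81\le0.1$ proves~\eqref{eq:round}.
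\end{proof}

\subsection{Proof of Theorem~\ref{thm:ncvx}}

Let $V_r:=a_r+\teta\lambda_r^2/8$, so that $0\le V_r\le\bE[\Omega^r]$. Lemma~\ref{lem:round} with $\theta=1/8$ gives
\[
0.4\,\teta D_r\le V_r-V_{r+1}+4.8\,\teta\nu^2 .
\]
Sum over $r\in[R]$, divide by $0.4\,\teta R$, and use $\bE\|\cG(\bx^r)\|^2\le D_r$ from Lemma~\ref{lem:prox}(b). \qed

\subsection{Proof of Theorem~\ref{thm:pl}}

Keep $V_r$ as above and let $q:=1-0.8\mu\teta$. Since $\mu\teta\le0.1$, we have $q/8\ge0.1$. Lemma~\ref{lem:prox}(b) gives $D_r\ge2\mu a_r$, so~\eqref{eq:round} implies
\[
a_{r+1}+\theta\teta\lambda_{r+1}^2\le qV_r+(1.8+24\theta)\,\teta\nu^2 .
\]
Use this with $\theta=1/8$ for $r<R$ and with $\theta=1$ for $r=R$. Then
\[
\bE[\Omega^{R+1}]\le q^RV_1+4.8\,\teta\nu^2\sum_{k=0}^{R-1}q^k+21\,\teta\nu^2
\le q^R\,\Omega^1+\frac{(6+2.1)\,\nu^2}{\mu},
\]
where we used $\sum_{k\ge0}q^k=1/(0.8\mu\teta)$ and $\teta\le0.1/\mu$. \qed

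\end{document}
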